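# Knowing When to Stop Sampling: A Short Proof of a Corrected Gradient Stopping Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos et al. (2009) proposed a rule for deciding when a sampled gradient of the reward per unit time can be trusted. Their main theorem asserts that the rule returns an ascent direction with probability at least $1-\delta$. We show that, with the error radius they specify, this is false for every $\delta<1/2$, even if the gradient is assumed to be nonzero. We then give a short proof of a corrected theorem, valid for every norm and every nonzero gradient when rewards and scores are bounded and thinking times are bounded above and away from zero. The correction leaves the rule unchanged for sample sizes below $2^{\lfloor 4/\delta\rfloor}$, so the original statement also follows, with explicit constants, whenever the gradient exceeds an explicit threshold. The proof rests on one exact identity, which replaces the original perturbation argument and removes both its minimum sample size and its second-order term.

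## 1. Introduction and Motivation

An inspection camera above a conveyor belt can study each part briefly or at length. A longer look gives a better verdict but slows the belt, so the quantity to maximize is reward per unit time. If we tune the camera's policy by gradient ascent, a second timing question appears: how many parts should we observe before moving the parameters?

Póczos et al. (2009) answer this question in two steps. Their Proposition 1 bounds the error of a gradient estimate at a fixed sample size. Their Theorem 2 says to sample until the estimate is at least three times as long as that bound, and asserts that it then points uphill with probability at least $1-\delta$.

The work in their argument lies in the first step. They control four sample means separately, split the error into three terms, and expand the random denominators in a calculation that is not printed. We avoid all of this. Multiplied by the total thinking time, the error is *exactly* a combination of two centered iid sums with bounded coefficients.

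Their second step applies a fixed-sample bound at a random time. This gap cannot be closed without changing the statement, as a two-stage example will show. **We therefore do not prove the theorem as printed, which is false.** We prove its conclusion for every nonzero gradient after enlarging the radius at very large sample sizes, and the example shows that the order of this enlargement is necessary. We also prove the printed statement for all gradients above a threshold.

Section 2 fixes the notation and states the original claims. Section 3 gives the proof, followed by the counterexample. We first indicate where the ingredients come from.

**Related work:** Centering a reward $R$ as $R-\rho T$ is a classical device for ratio estimators in regenerative simulation (Asmussen & Glynn, 2007). Our identity applies it twice, once to the reward rate and once to its gradient. Cayci et al. (2020) give concentration bounds for the rate itself, and Subramanian and Mahajan (2018) prove asymptotic convergence of a gradient method for such ratios. We know of no later proof or correction of the theorem considered here.

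The one concentration inequality we need is the vector form of Hoeffding's (1963) inequality, due to Pinelis (1994, Theorem 3.5). We include a proof, which combines Pinelis's hyperbolic cosine with Hoeffding's chord bound. Its one-step estimate is a special case of Lemma 6 of Juškevičius and Šileikis (2026), who also argue by a chord.

Spreading a failure probability over geometrically growing blocks is standard (Darling & Robbins, 1967; Howard et al., 2021). Mnih et al. (2008) use it in stopping rules for a scalar mean, and Chugg et al. (2023) use it for vector means. Papini et al. (2019) choose policy-gradient batch sizes from the length of the estimate. Our estimate differs in being a biased, nonlinear function of several means.

Finally, the need for an iterated logarithm when sequentially testing the sign of a mean goes back to Farrell (1964); see also Duchi and Haque (2024). Our counterexample places this known obstruction inside the model of Póczos et al.

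## 2. Formal Definition of the Problem

Instances $X_1,X_2,\dots$ arrive iid, and each is processed in at most $K$ stages. Having seen the output $Y_{tk}$ of stage $k$, a policy with parameter $\theta\in\mathbb R^d$ continues with probability $q_k^\theta(0|Y_{tk})$ and quits with probability $q_k^\theta(1|Y_{tk})$. Fix $\theta$. If the policy quits instance $t$ at stage $L_t$, we record its reward $R_t$, its total thinking time $T_t$, and its *score*

$$S_t=\sum_{k<L_t}\nabla_\theta\log q_k^\theta(0|Y_{tk})+\nabla_\theta\log q_{L_t}^\theta(1|Y_{tL_t}).$$

The triples $(R_t,T_t,S_t)$ are iid. Writing $|\cdot|$ for the Euclidean norm, we assume throughout that

$$|R_t|\le r_{\max},\qquad \tau_0\le T_t\le\tau_{\max},\qquad |S_t|\le B \tag{1}$$

for positive constants $r_{\max},\tau_0,\tau_{\max},B$. The first two conditions are explicit in the original paper. The third is what its application of Hoeffding's inequality to $T_tS_t$ requires.

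The reward per unit time is $\rho=\mathbb E[R_1]/\mathbb E[T_1]$, with empirical counterpart $\hat\rho_n=\sum R_t/\sum T_t$. Unmarked sums run over $t=1,\dots,n$. Define

$$G=\frac{\mathbb E[(R_1-\rho T_1)S_1]}{\mathbb E[T_1]},\qquad \hat G_n=\frac{\sum (R_t-\hat\rho_nT_t)S_t}{\sum T_t}. \tag{2}$$

Then $\hat G_n$ is the estimate of Póczos et al. Under their regularity conditions, the likelihood-ratio formulas $\nabla\mathbb E[R_1]=\mathbb E[R_1S_1]$ and $\nabla\mathbb E[T_1]=\mathbb E[T_1S_1]$ hold (Williams, 1992), so $G=\nabla_\theta\rho$ by the quotient rule. Our proof uses only (1), (2) and the iid property.

Errors may be measured in any norm $\|\cdot\|$ on $\mathbb R^d$. We scale it so that $\|x\|\le|x|$. This loses no generality: for a norm with $\|x\|\le\kappa|x|$, multiply the constant $C$ below by $\kappa$.

The original error radius is

$$c(\delta,n)=c_1\sqrt{\frac{\log(4/\delta)}{n}}+c_2\frac{\log(4/\delta)}{n}, \tag{3}$$

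where $c_1,c_2$ depend only on the ranges in (1). The two original claims are as follows.

- **(P)** For each $n\ge2\log(1/\delta)/\tau_0^2$, we have $\|\hat G_n-G\|\le c(\delta,n)$ with probability at least $1-\delta$.
- **(T)** If $N_0$ is the first $n$ with $c(\delta,n)\le\frac12\max(0,\|\hat G_n\|-c(\delta,n))$, then $\hat G_{N_0}^\top G>0$ with probability at least $1-\delta$.

Since the radius is positive, the test in (T) is simply $\|\hat G_n\|\ge3c(\delta,n)$.

## 3. Deciding When to Stop Sampling

### 3.1. An Exact Formula for the Error

Put

$$W_t=R_t-\rho T_t,\qquad Z_t=W_tS_t-T_tG.$$

Both have mean zero, by the definitions of $\rho$ and $G$. We have $R_t-\hat\rho_nT_t=W_t-(\hat\rho_n-\rho)T_t$ and $\hat\rho_n-\rho=\sum W_t/\sum T_t$. Substituting these into (2) gives

$$\boxed{\;(\hat G_n-G)\sum T_t=\sum Z_t-\frac{\sum T_tS_t}{\sum T_t}\,\sum W_t.\;}$$

The fraction on the right is a weighted average of scores, so its length is at most $B$. Hence, for every $n$,

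$$n\tau_0\,|\hat G_n-G|\le\Big|\sum Z_t\Big|+\Big|\sum BW_t\Big|. \tag{4}$$

To bound the summands, let $\gamma=2r_{\max}/\tau_0$. Both $|R_t|/T_t$ and $|\rho|$ are at most $\gamma/2$, so $|W_t|\le\gamma T_t$. By (2), this gives $|G|\le\gamma B$. Therefore

$$|BW_t|\le\gamma B\tau_{\max},\qquad |Z_t|\le2\gamma B\tau_{\max}. \tag{5}$$

### 3.2. The Accuracy of the Estimate

Let $V_1,V_2,\dots$ be independent, mean-zero random vectors with $|V_t|\le a$, and let $M_n=\sum V_t$. Pinelis's inequality states that, for every integer $m\ge1$ and every $x>0$,

$$\mathbb P\Big(\max_{n\le m}|M_n|\ge a\sqrt{2mx}\Big)\le2e^{-x}. \tag{6}$$

*Proof of (6).* By scaling, take $a=1$. For $\lambda>0$, the function $u\mapsto\cosh(\lambda\sqrt u)$ is a power series with nonnegative coefficients, hence increasing and convex on $[0,\infty)$. For a fixed vector $y$,

$$|y+V_t|^2\le|y|^2+2y^\top V_t+1.$$

The right side lies in $[(|y|-1)^2,(|y|+1)^2]$, and its mean is the midpoint of this interval. Bounding the function by its chord over the interval gives

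$$\mathbb E\cosh(\lambda|y+V_t|)\le\frac{\cosh(\lambda|y|-\lambda)+\cosh(\lambda|y|+\lambda)}2=\cosh(\lambda|y|)\cosh\lambda.$$

By independence and induction, $\mathbb E\cosh(\lambda|M_m|)\le(\cosh\lambda)^m\le e^{m\lambda^2/2}$. As a convex function of a martingale, $\cosh(\lambda|M_n|)$ is a submartingale. Doob's maximal inequality then yields

$$\mathbb P\Big(\max_{n\le m}|M_n|\ge h\Big)\le\frac{e^{m\lambda^2/2}}{\cosh(\lambda h)}\le2e^{m\lambda^2/2-\lambda h}.$$

Take $h=\sqrt{2mx}$ and $\lambda=h/m$. $\square$

Now apply (6) to the two sums in (4), using (5). Outside an event of probability at most $4e^{-x}$, the right side of (4) is less than $3\gamma B\tau_{\max}\sqrt{2mx}$ for all $n\le m$. Since $6\sqrt2<9$, we have established the following.

**Proposition 1.** *Assume (1) and let $C=9\,r_{\max}B\tau_{\max}/\tau_0^2$. For every integer $m\ge1$ and every $x>0$, with probability at least $1-4e^{-x}$,*

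$$\|\hat G_n-G\|\le|\hat G_n-G|<\frac{C\sqrt{mx}}{n}\qquad\text{for all }n\le m.$$

Taking $m=n$ and $x=\log(4/\delta)$ gives (P) with $c_1=C$ and $c_2=0$, and with no lower bound on $n$.

### 3.3. A Stopping Rule That Remains Valid Near Optima

Fix $0<\delta<1$ and any constants $c_1\ge C$, $c_2\ge0$ in (3). For $k=1,2,\dots$, set

$$\delta_n=\min\{\delta,\,4/k\}\qquad\text{when }2^{k-1}\le n<2^k.$$

The corrected test is the original one with $\delta_n$ in place of $\delta$:

$$\|\hat G_n\|\ge3c(\delta_n,n). \tag{7}$$

The two tests are identical for $n<2^{\lfloor4/\delta\rfloor}$.

The factor $3$ already present in the test pays for a union bound. On the $k$th block, write $\eta=\delta_n/4=\min\{\delta/4,1/k\}$, and apply Proposition 1 with $m=2^k$ and $x=3\log(1/\eta)$. For $n$ in this block, $mx\le6n\log(4/\delta_n)$. The failure probability is $4\eta^3\le\delta\min\{1/4,1/k\}^2$, and its sum over $k$ is at most $\delta\,(4/16+\sum_{k>4}k^{-2})<\delta$. Since $\sqrt6<3$, with probability at least $1-\delta$,

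$$|\hat G_n-G|<3c(\delta_n,n)\qquad\text{for all }n\ge1. \tag{8}$$

Suppose that (8) holds. Whenever the test (7) is passed, $|\hat G_n-G|<\|\hat G_n\|\le|\hat G_n|$, and so

$$\hat G_n^\top G\ge|\hat G_n|\,\big(|\hat G_n|-|\hat G_n-G|\big)>0.$$

By the triangle inequality, the test is passed whenever $\|G\|\ge6c(\delta_n,n)$. If $G\ne0$, this eventually happens, because $c(\delta_n,n)=O(\sqrt{\log\log n/n})$. This completes the proof of the main result.

**Theorem 2.** *Assume (1), and fix $0<\delta<1$, $c_1\ge C$ and $c_2\ge0$. Let $N$ be the first $n$ satisfying (7), with $N=\infty$ if there is none. With probability at least $1-\delta$, all of the following hold.*

*(a) If $G\neq0$, then $N\le\min\{n:6c(\delta_n,n)\le\|G\|\}<\infty$ and $\hat G_N^\top G>0$.*

*(b) If $G=0$, then $N=\infty$.*

*(c) If $\|G\|\ge6c(\delta,n)$ for some $n<2^{\lfloor4/\delta\rfloor}$, then $N_0=N$, and so $\hat G_{N_0}^\top G>0$.*

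Part (c) is the claim (T) for the unmodified rule. For example, with $\delta=0.05$, $c_1=C$ and $c_2=0$, the two rules agree for all $n<2^{80}$, and (T) holds whenever $\|G\|\ge1.2\times10^{-11}\,C$.

The original argument passes through a relative error bound, which we can also recover. If $c_1\ge3C$, the derivation of (8) gives $\|\hat G_n-G\|<c(\delta_n,n)$ for all $n$. On that event, if the rule stops, then $\|G\|\ge2c(\delta_N,N)$, and hence $\|\hat G_N-G\|\le\frac12\|G\|$.

### 3.4. A Toy Problem Where the Original Rule Fails

This section is not needed for Theorem 2; it shows why (T) has to be changed. That claim fails trivially when $G=0$, but excluding this case does not rescue it.

Take $d=1$ and $K=2$, with each stage lasting one unit of time. The instance $X_t\in\{-1,1\}$ has mean $\varepsilon\in[0,1]$. The policy ignores its observations and proceeds to the second stage with probability $p=1/(1+e^{-\theta})$. The action of the first stage earns $0$, and that of the second earns $X_t$. Thus $\rho=\varepsilon p/(1+p)$, and at $\theta=0$ we have $G=\varepsilon/9$.

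At this parameter, $(R_t,T_t,S_t)$ equals $(0,1,-\frac12)$ or $(X_t,2,\frac12)$, according to a fair coin independent of $X_t$. So (1) holds with constants that do not depend on $\varepsilon$. If $J_n$ of the first $n$ instances end at the first stage, then $\sum T_t=2n-J_n$, $\sum T_tS_t=n-\frac32J_n$ and $\sum R_tS_t=\frac12\sum R_t$. Substituting into (2) gives

$$\hat G_n=\frac{J_n}{(2n-J_n)^2}\sum R_t. \tag{9}$$

Let $h_n>0$ be deterministic thresholds that do not depend on $\varepsilon$ and satisfy $h_n=o(\sqrt{\log\log n/n})$. Finitely many of them may be infinite, to allow a minimum sample size. Let $\nu$ be the first $n$ with $|\hat G_n|\ge h_n$.

First take $\varepsilon=0$. The law of the iterated logarithm (Hartman & Wintner, 1941) says that the partial sums of iid mean-zero variables of variance $\sigma^2\in(0,\infty)$, divided by $\sqrt{2\sigma^2n\log\log n}$, have upper limit $1$ almost surely. The $R_t$ have mean zero and variance $1/2$, and $J_n/n\to1/2$ almost surely. So (9) gives

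$$\limsup_{n\to\infty}\frac{\hat G_n}{\sqrt{\log\log n/n}}=\frac29\qquad\text{almost surely},$$

and $\nu$ is almost surely finite. Negating every $X_t$ preserves the law of the data and the value of $\nu$, but negates $\hat G_\nu\ne0$. Hence $\mathbb P_0(\hat G_\nu<0)=1/2$.

Given $\delta<1/2$, we can therefore choose $m$ with $\mathbb P_0(\nu\le m,\ \hat G_\nu<0)>\delta$. This event depends on only $m$ instances and $m$ coins, so its probability is a polynomial in $\varepsilon$. It thus still exceeds $\delta$ for all small $\varepsilon>0$, and for these the gradient is positive. We have shown the following.

**Proposition 3.** *Let $0<\delta<1/2$, and let $h_n=o(\sqrt{\log\log n/n})$ be positive deterministic thresholds that do not depend on $\varepsilon$. For all sufficiently small $\varepsilon>0$, the problem above has $G\ne0$ and*

$$\mathbb P\big(\nu<\infty,\ \hat G_\nu\, G<0\big)>\delta.$$

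The choice $h_n=3c(\delta,n)$ refutes (T) for any constants $c_1,c_2$ determined by the ranges. The thresholds in (7) have order $\sqrt{\log\log n/n}$, so for fixed $\delta<1/2$ their order in $n$ cannot be lowered.

## 4. Discussion and Conclusion

The random denominator in $\hat G_n$ never has to be compared with its mean. After the two centerings, it enters only through a weighted average and through the deterministic bound $\sum T_t\ge n\tau_0$. This is why the proof needs no expansion, no second-order term and no minimum sample size. We have not optimized $C$, which uses worst-case ranges and will be conservative when typical thinking times are much larger than $\tau_0$.

**Contributions:** Under the boundedness assumptions (1), one identity and a Hoeffding-type bound give the error estimate of Póczos et al. (2009) for every sample size, with explicit constants. One union bound then gives their ascent guarantee. It holds for every nonzero gradient under the corrected test, and for gradients above an explicit threshold under the original test. For $\delta<1/2$, the toy problem shows that the guarantee cannot hold for all nonzero gradients unless the test is changed.
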